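\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{cor}{\bf Corollary}[section]
\newtheorem{rem}{\bf Remark}[section]
\newtheorem{defn}{\bf Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\allowdisplaybreaks

\title{Shannon Limits of Quadratic Signaling with Prior Mismatch: Coding Theorems and the Role of the Red Alert Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
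An encoder commits to a block code for an i.i.d.\ source, and a decoder with a different i.i.d.\ prior replies with its conditional mean. Both priors have finite second moments. The channel is memoryless with finite capacity, and its input cost is constrained under each prior. For squared error, we show that Shannon's distortion limit remains attainable if the relative entropy between the priors is finite and at most the red alert exponent of the channel. This condition is also necessary when the log-likelihood ratio of the priors is affine, which covers all full-support priors on a finite alphabet under the Brier score. For scalar Gaussian priors, when the decoder's variance is at least the encoder's, we find the limiting distortion for every size of mismatch. For a Gaussian channel whose power is constrained only under the encoder's prior, we find it for all pairs of priors. These results follow from single-letter upper and lower bounds that allow locally Lipschitz encoder costs of quadratic growth. When the relative entropy is finite, the bounds coincide for singular channels, such as noiseless and erasure channels. For the Gaussian channel they differ by $1/8$ nat per channel use in one constraint.
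\end{abstract}

\section{Introduction}

Shannon's source-channel theorem lets one designer choose both ends of a communication system. Often the receiving end is not available for design. It is a Bayesian estimator with its own model of the source, and it applies that model to whatever code is announced. Kaz{\i}kl{\i}, Sar{\i}ta\c{s}, Gezici and Y\"uksel \cite{KSGY} formulated this situation as a Stackelberg game and studied it for one source symbol and one use of a Gaussian channel. They showed that uncoded transmission, which is optimal for a common Gaussian prior \cite{Goblick}, can be suboptimal when the priors differ. This raises the question of what a wrong prior costs when the encoder may use any code of any length.

Two effects compete as the block grows. A reliable code supplies evidence that is exponentially strong in the block length. But the source blocks that the encoder expects are exponentially unlikely to the decoder, which may find it more plausible that the noise misbehaved. We show that the outcome is governed by a quantity from unequal error protection, the \emph{red alert exponent}. It measures how strongly one special message can be separated from an ordinary codebook. Here the special message says that the source looks as the decoder expects. The encoder almost never sends it, and the decoder abandons its expectations only as far as it can rule that message out.

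\subsection{Preliminaries}

Logarithms are natural, $[x]^+=\max\{x,0\}$, and $p_Z$ is the law of $Z$. Blocks are written in bold. The Euclidean norm is $|\cdot|$ for symbols and $\|\cdot\|$ for blocks. We use the standard properties of relative entropy and mutual information on standard Borel spaces \cite{PW}.

The source block $\bM=(M_1,\dots,M_n)$ has symbols in $\mathbb{R}^\ell$. Its law is $\phi_e^n$ for the encoder and $\phi_d^n$ for the decoder. We write $\E_e,\Pb_e$ and $\E_d,\Pb_d$ for the two models, $\mu_e,\mu_d$ for the means, and
\[
D_0=D(\phi_e\|\phi_d).
\]
A memoryless channel $x\mapsto K_x$ with input cost $b\ge0$ is used $k=\lfloor\rho n\rfloor\ge1$ times, where $\rho>0$ is fixed. The encoder announces a stochastic kernel $\gamma^e$ from $\bM$ to the input block $\bX$. With $b(\vx)=\sum_t b(x_t)$, this policy must satisfy
\begin{equation}\label{eq:power}
\E_e[b(\bX)]\le kP_e,\qquad \E_d[b(\bX)]\le kP_d .
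\end{equation}
We take $0<P_e,P_d<\infty$ unless stated otherwise. The hard constraint of \cite{KSGY} is the case $P_d=\infty$, treated in Theorem~\ref{thm:free}. An unconstrained channel has $b\equiv0$. When $P_e=P_d$, our results also hold if every codeword must satisfy $b(\vx)\le kP_e$, because the codes we construct do so.

The decoder minimizes its own mean squared error, so it answers the output $\bY$ with
\[
\bU=\gamma^d(\bY)=\E_d[\bM\,|\,\bY].
\]
The encoder has a cost function $c$, and we put $c_n(\vm,\vu)=\frac1n\sum_i c(m_i,u_i)$. Its Stackelberg cost is
\[
J_n=\inf_{\gamma^e}\E_e[c_n(\bM,\bU)].
\]
The case of main interest is $c(m,u)=|m-u|^2$.

The capacity per source symbol is $C=\rho\sup\{I(X;Y):\E b(X)\le P_e\}$. Call a pair $(S,X)$ of random input letters \emph{admissible} if $\E b(X)\le P_e$ and $\E b(S)\le P_d$. Given $(S,X)$, let $Y$ have law $K_X$. Define
\begin{equation}\label{eq:E}
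E(R)=\sup\big\{\rho\,\E D(K_X\|K_S):\ (S,X)\text{ admissible},\ \rho I(X;Y|S)\ge R\big\}-R .
\end{equation}
The rates $R\ge0$ for which this set is nonempty form an interval $\mathcal{R}$, equal to $[0,C)$ or $[0,C]$. The function $E$ is nonincreasing on $\mathcal{R}$. For discrete and Gaussian channels it is the red alert exponent of \cite{BNZ,NSD}, written per source symbol. Our proofs use only the expression \eqref{eq:E}.

The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item The priors have finite second moments and $\phi_e\ne\phi_d$.
\item The channel has standard Borel alphabets and a jointly measurable density $K(y|x)$ with respect to a $\sigma$-finite measure. The cost $b$ is finite and measurable, some letter $a_0$ has $b(a_0)=0$, and $0<C<\infty$.
\item The cost $c$ is measurable and, for some constant $\kappa$,
\[
0\le c(m,u)\le\kappa(1+|m|^2+|u|^2),\qquad
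|c(m,u)-c(m,u')|\le\kappa(1+|m|+|u|+|u'|)\,|u-u'| .
\]
\item At least one of $D_0$ and $E(0)$ is finite.
\end{enumerate}
Assumption (A4) ensures that $\gamma^d(\bY)$ is well defined $\Pb_e$-almost surely; see \eqref{eq:budget}. Taking $S=a_0$ and using $\E D(K_X\|K_{a_0})\ge I(X;Y)$ gives
\begin{equation}\label{eq:Epos}
E(R)\ge C-R .
\end{equation}

The \emph{Gaussian channel} is $Y=X+W$ with $W\sim\mathcal{N}(0,\sigma_W^2)$ and $b(x)=x^2$. It has $C=\frac\rho2\ln(1+P_e/\sigma_W^2)$. With $v_R=\sigma_W^2(e^{2R/\rho}-1)$,
\begin{equation}\label{eq:EG}
E(R)=\rho\,\frac{P_e+P_d+2\sqrt{P_d(P_e-v_R)}}{2\sigma_W^2}-R,\qquad 0\le R\le C,
\end{equation}
in agreement with \cite{NSD}. To see this, note that $D(K_x\|K_s)=(x-s)^2/(2\sigma_W^2)$ and that the rate constraint forces $\E\,\mathrm{Var}(X|S)\ge v_R$. Hence $|\E[SX]|\le\sqrt{P_d(P_e-v_R)}$. The resulting bound is attained by $S=-\sqrt{P_d}$ and $X\sim\mathcal{N}(\sqrt{P_e-v_R},v_R)$. In particular, the Gaussian channel satisfies (A4) for all priors.

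A channel is \emph{singular} \cite{AW} if there is a function $\varrho$ such that $K(y|x)\in\{0,\varrho(y)\}$ for all $x,y$. Noiseless channels, erasure channels and channels with additive uniform noise are examples.

\subsection{Literature Review}

The closest work is \cite{KSGY}. For the one-shot Stackelberg game it establishes continuity properties at identical priors, finds the best affine policies for Gaussian priors, and gives examples in which a quantizer does better. Earlier, Ba\c{s}ar \cite{Basar} found that subjective Gaussian priors lead to nonlinear Stackelberg policies in quadratic decision problems. Alonso and C\^amara \cite{AC} extended the Bayesian persuasion model of \cite{KG} to heterogeneous priors, with no limit on communication.

Le Treust and Tomala \cite{LT} proved a coding theorem for persuasion over a discrete memoryless channel with a common prior. In their formula the channel appears only through its capacity. Their proof has to control the decoder's posterior, as ours does. Quadratic Gaussian games with a common prior and different costs are studied in \cite{ALB,MVL}. We know of no earlier coding theorem for this game with different priors.

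Other forms of mismatch lead to different problems. The error of an estimator that uses a wrong model is analyzed for a given input law in \cite{Verdu} and for random codes in \cite{HM}; the encoder is not optimized against the estimator. Mismatched decoding and mismatched rate-distortion theory prescribe a metric \cite{Scarlett}. In \cite{Juba} both ends of a compression scheme are designed to tolerate uncertain priors, and in \cite{KAV} an informed decoder corrects a quantizer designed for the wrong law.

We borrow two tools. The first is the red alert codebook, which consists of one special word and an ordinary code placed far from it. Its exponent was determined for discrete channels by Borade, Nakibo\u{g}lu and Zheng \cite{BNZ} (see also \cite{NGZC}), and for the Gaussian channel by Nazer, Shkel and Draper \cite{NSD}. The second is soft covering \cite{Wyner,HV}, together with the likelihood encoder \cite{SCP}.

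\subsection{Contributions}

Under (A1)--(A4), we prove the following.
\begin{enumerate}[(i)]
\item We give a single-letter upper bound on $\limsup J_n$ (Theorem~\ref{thm:ach}) and a lower bound of the same form that holds for every $n$ (Theorem~\ref{thm:conv}). They coincide for singular channels. For the Gaussian channel they differ by $1/8$ nat per channel use in one constraint.
\item For squared error, Shannon's limit is attained if $D_0$ is at most the red alert exponent at the rate that the source needs. If the log-likelihood ratio of the priors is affine, it is attained only in that case (Theorem~\ref{thm:threshold}). This yields an exact condition for recovering a finite-alphabet source when both priors have full support (Corollary~\ref{cor:lossless}).
\item For squared error and the Gaussian channel with the hard power constraint of \cite{KSGY}, we determine $\lim J_n$ for all priors. It depends on $\phi_d$ only through the closed convex hull of its support (Theorem~\ref{thm:free}).
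\item For squared error, a Gaussian $\phi_e$, and $\phi_d$ equal to the convolution of $\phi_e$ with another law, we determine $\lim J_n$ over every channel (Theorem~\ref{thm:exact}). For scalar Gaussian priors with a smaller variance at the decoder, we evaluate both bounds explicitly (Theorem~\ref{thm:gauss}), but we do not close the gap between them on the Gaussian channel.
\end{enumerate}

\section{Single-Letter Bounds for General Priors, Costs and Channels}

The bounds involve three variables: the source symbol $M$, the action $U$, and a symbol $V$ drawn from the decoder's posterior.

\begin{defn}
For $\chi\in[0,\infty]$, let $J^*(\chi)$ be the infimum of $\E c(M,U)$ over $R\in\mathcal{R}$ and $\mathbb{R}^\ell$-valued random variables $M,U,V$ such that
\begin{gather}
M\sim\phi_e,\qquad \E|V|^2<\infty,\qquad \E[V|U]=U,\qquad I(M;U)\le R,\label{eq:c1}\\
D(p_V\|\phi_d)+\big[I(V;U)-R-\rho\chi\big]^+\le\min\{D_0,E(R)\}.\label{eq:c2}
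\end{gather}
For $\chi=\infty$ the term in square brackets is omitted.
\end{defn}

With a common prior, the posteriors must average to the prior. Constraint \eqref{eq:c2} replaces this requirement by a budget of relative entropy. The budget is limited both by the disagreement between the priors and by the channel.

\begin{thm}\label{thm:ach}
Under (A1)--(A4), $\limsup_{n\to\infty}J_n\le J^*(0)$.
\end{thm}
\begin{IEEEproof}
See Section~\ref{app:ach}.
\end{IEEEproof}

The code treats source blocks in three ways. Blocks typical for $\phi_e$ are quantized at rate $R$ and sent with a channel code. Each channel codeword is also assigned a supply of \emph{decoys}. These are source blocks that neither player expects, but to which the decoder gives much more weight than to the quantized blocks. They are chosen so that their mean is the desired reproduction. Everything else is mapped to the red alert word. After an ordinary codeword, the decoder rules out the alert, concludes that a decoy occurred, and takes the action that the encoder wants.

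\begin{thm}\label{thm:conv}
Under (A1)--(A4), the following hold for every $n$.
\begin{enumerate}[(i)]
\item For every channel, $J_n\ge J^*(\infty)$.
\item For the Gaussian channel, $J_n\ge J^*(1/8)$.
\item For a singular channel, $J_n\ge J^*(0)$, and hence $\lim_n J_n=J^*(0)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Section~\ref{app:conv}.
\end{IEEEproof}

\begin{rem}\label{rem:finite}
Identify the letters of a finite alphabet with the unit vectors of $\mathbb{R}^\ell$. Then $U_i$ is the decoder's posterior for the $i$th letter, and $|m-u|^2$ is the Brier score. The cost $c$ may be any nonnegative function of the letter and the belief that is Lipschitz in the belief. For such costs and singular channels, part (iii) is the counterpart of the theorem of \cite{LT} for heterogeneous priors.
\end{rem}

\begin{rem}
The condition $\phi_e\ne\phi_d$ cannot be dropped, because for misaligned costs the limit can jump at identical priors. Let $c(m,u)=(m+u)^2$, $\phi_e=\mathcal{N}(0,1)$ and $\phi_d=\mathcal{N}(0,1+\varepsilon)$. If $\varepsilon=0$, then $\E\|\bM+\bU\|^2=n+3\E\|\bU\|^2$, so $J_n=1$. If $\varepsilon>0$, let $-U$ be the optimal Gaussian reproduction of $M$ at a rate $R<C$, and let $V$ be $-M$ plus independent $\mathcal{N}(0,\varepsilon)$ noise. The left side of \eqref{eq:c2} is zero and the cost is $e^{-2R}$. No variable with $I(M;U)\le C$ has cost below $e^{-2C}$. Thus $J_n\to e^{-2C}$ for every $\varepsilon>0$.
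\end{rem}

\section{Identical Costs: When Shannon's Limit Survives}

From here until the concluding remarks, $c(m,u)=|m-u|^2$. Let
\[
d_e(R)=\inf\{\E|M-U|^2:\ M\sim\phi_e,\ I(M;U)\le R\}.
\]
Shannon's limit for a common prior $\phi_e$ is $d_e(C)$. Let $H_e$ be the entropy of $\phi_e$, which is infinite if $\phi_e$ is not discrete. The function $d_e$ is convex and continuous. It is strictly decreasing up to $H_e$ and zero from there on.

Two observations will be used repeatedly. First, if $D_0\le E(R)$, we may take any reproduction $U$ of rate at most $R$, replace it by $\E[M|U]$, and set $V=M$. This satisfies \eqref{eq:c1} and \eqref{eq:c2}. The infimum at this rate is then $d_e(R)$, which is the least value allowed by \eqref{eq:c1} alone. Consequently, \emph{for squared error the right side of \eqref{eq:c2} may be replaced by $E(R)$}.

Second, shifting $U$ by a constant does not change $I(M;U)$, so
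\[
\E|M-U|^2\ge d_e(R)+|\E U-\mu_e|^2 .
\]
Since $\E U=\E V$, Theorem~\ref{thm:conv}(i) gives
\begin{equation}\label{eq:bias}
J_n\ge\inf\big\{d_e(R)+|\bar p-\mu_e|^2:\ R\in\mathcal{R},\ D(p\|\phi_d)\le E(R)\big\}\ge d_e(C).
\end{equation}
Here $p$ ranges over laws with finite second moment, and $\bar p$ is the mean of $p$.

\subsection{The Threshold}

\begin{thm}\label{thm:threshold}
Assume (A1)--(A4) and squared error, and suppose that $\phi_e$ is not a point mass. Let $R_*=\min\{C,H_e\}$ and $E_*=\lim_{R\uparrow R_*}E(R)$.
\begin{enumerate}[(i)]
\item If $D(\phi_e\|\phi_d)\le E_*$, then $J_n\to d_e(C)$.
\item If $\ln(d\phi_e/d\phi_d)$ is an affine function $\phi_d$-almost everywhere and $D(\phi_e\|\phi_d)>E_*$, then $\inf_nJ_n>d_e(C)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(i) For $R<R_*$ we have $D_0\le E(R)$, so $J^*(0)\le d_e(R)$ by the first observation. Let $R\uparrow R_*$ and use $d_e(R_*)=d_e(C)$, Theorem~\ref{thm:ach} and \eqref{eq:bias}.

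(ii) The log-likelihood ratio has mean $D_0$ under $\phi_e$. It therefore equals $D_0+\lambda\cdot(m-\mu_e)$ for some $\lambda\ne0$. For $p\ll\phi_d$ with finite second moment,
\[
D(p\|\phi_d)=D(p\|\phi_e)+D_0+\lambda\cdot(\bar p-\mu_e)\ge D_0-|\lambda|\,|\bar p-\mu_e| .
\]
Choose $R_1<R_*$ with $E(R_1)<D_0$. For $R\le R_1$, the objective in \eqref{eq:bias} is at least $d_e(R_1)>d_e(C)$. For $R\ge R_1$, it is at least $d_e(C)+(D_0-E(R_1))^2/|\lambda|^2$.
\end{IEEEproof}

The log-likelihood ratio is affine for any two members of a natural exponential family. Examples are two Poisson laws, two exponential laws, and two Gaussian laws with the same nonsingular covariance. It is also affine for any two full-support laws on a finite alphabet, represented as in Remark~\ref{rem:finite}. In all these cases the theorem gives a necessary and sufficient condition. Since $d_e(C)=0$ exactly when $H_e\le C$, we obtain the following form of the source-channel theorem.

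\begin{cor}\label{cor:lossless}
Let $\phi_e\ne\phi_d$ have full support on a finite alphabet, let the cost be the Brier score, and let the channel satisfy (A2). Then $J_n\to0$ if and only if
\[
H_e\le C\qquad\text{and}\qquad D(\phi_e\|\phi_d)\le\lim_{R\uparrow H_e}E(R).
\]
\end{cor}

\begin{rem}
Capacity does not determine the limit. On the Gaussian channel, changing $P_d$ changes $E_*$ and leaves $C$ fixed.
\end{rem}

\subsection{Two Cases without a Threshold}

\begin{thm}\label{thm:free}
Assume (A1) and squared error.
\begin{enumerate}[(i)]
\item Consider the Gaussian channel with $P_d=\infty$, and let $\mathcal{H}$ be the closed convex hull of the support of $\phi_d$. Then
\[
\lim_{n\to\infty}J_n=\inf\{\E|M-U|^2:\ M\sim\phi_e,\ I(M;U)\le C,\ U\in\mathcal{H}\text{ a.s.}\}.
\]
If $\phi_e(\mathcal{H})=1$, this equals $d_e(C)$.
\item Assume also (A2) and (A4). If $\ell=1$ and $\E_d e^{\lambda M}=\infty$ for every $\lambda\ne0$, then $J_n\to d_e(C)$.
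\end{enumerate}
\end{thm}
\begin{IEEEproof}
(i) All output densities are positive, so $J_n$ is well defined. Every $U_i$ lies in $\mathcal{H}$. For an independent uniform index $\iota$ we have $I(M_\iota;U_\iota)\le\frac1nI(\bM;\bY)\le C$ under $\Pb_e$. This proves the lower bound.

Let $\mathcal{B}$ be the set of means of laws that have bounded support and bounded density with respect to $\phi_d$. This set is convex. Conditioning $\phi_d$ on small balls shows that its closure contains the support of $\phi_d$. Hence $\mathcal{B}$ is dense in $\mathcal{H}$.

Any $U$ with finite distortion in the stated infimum can therefore be approximated in $L^2$ by a function of $U$ with finitely many values, all in $\mathcal{B}$. This does not increase $I(M;U)$. For each value $u$, let $p_{V|U=u}$ be a law as above with mean $u$. The left side of \eqref{eq:c2} is then finite. By \eqref{eq:EG} it is at most $E(C)$ for a sufficiently large finite $P_d$. Theorem~\ref{thm:ach} gives the upper bound, since removing a constraint cannot increase $J_n$. If $\phi_e(\mathcal{H})=1$, then $\E[M|U]\in\mathcal{H}$ for every $U$, which gives the last claim.

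(ii) We first show that every $u\in\mathbb{R}$ is the mean of a law $p_u$ with finite variance and arbitrarily small $D(p_u\|\phi_d)$. Suppose $u>\mu_d$; the case $u<\mu_d$ is symmetric. For $a>u$, choose $\alpha$ so that
\[
p_u=(1-\alpha)\phi_d+\alpha\,\phi_d(\,\cdot\,|M\ge a)
\]
has mean $u$. Then $\alpha\le(u-\mu_d)/(a-\mu_d)$, and convexity gives $D(p_u\|\phi_d)\le-\alpha\ln\phi_d([a,\infty))$. The hypothesis implies $\liminf_{a\to\infty}-a^{-1}\ln\phi_d([a,\infty))=0$, which proves the claim.

Now fix $R<C$, so that $E(R)>0$ by \eqref{eq:Epos}. Take a finitely valued $U$ that nearly attains $d_e(R)$, and let $p_{V|U=u}=p_u$. The left side of \eqref{eq:c2} is at most $\max_uD(p_u\|\phi_d)$, which can be made smaller than $E(R)$. Hence $J^*(0)\le d_e(R)$. Let $R\uparrow C$ and use \eqref{eq:bias}.
\end{IEEEproof}

\section{Gaussian Sources: The Cost beyond the Threshold}

We first consider a decoder that models the source as the encoder's source plus an independent error. The error may have any mean and any law with finite second moment.

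\begin{thm}\label{thm:exact}
Assume (A1)--(A4) and squared error. Let $\phi_e$ be a nondegenerate Gaussian law on $\mathbb{R}^\ell$, and let $\phi_d=\phi_e*\zeta$ for a probability measure $\zeta$. Then
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}J_n=\inf\big\{d_e(R)+|\bar p-\mu_e|^2:\ R\in\mathcal{R},\ D(p\|\phi_d)\le E(R)\big\},
\end{equation}
with $p$ as in \eqref{eq:bias}. In particular, let $\phi_e=\mathcal{N}(\mu_e,\sigma_e^2)$ and $\phi_d=\mathcal{N}(\mu_d,\sigma_d^2)$ with $\sigma_d\ge\sigma_e$, and put $\Delta=|\mu_e-\mu_d|$. Then
\begin{equation}\label{eq:closed}
\lim_{n\to\infty}J_n=\inf_{R\in\mathcal{R}}\Big\{\sigma_e^2e^{-2R}+\Big(\big[\Delta-\sigma_d\sqrt{2E(R)}\big]^+\Big)^2\Big\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
The lower bound is \eqref{eq:bias}. For the upper bound, fix a feasible pair $(R,p)$. We may assume that $D(p\|\phi_d)$ is finite, since if $E(R)=\infty$ we can take $p=\phi_e$ and use (A4).

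Give $(m,z)$ the law with density $(dp/d\phi_d)(m+z)$ with respect to $\phi_e\times\zeta$. Under this law $m+z$ has law $p$, and the marginals $p_1,p_2$ satisfy
\[
D(p_1\|\phi_e)+D(p_2\|\zeta)\le D(p\|\phi_d),\qquad \bar p_1+\bar p_2=\bar p .
\]
Here $p_1$ has finite second moment because its relative entropy from a Gaussian law is finite, and so the same is true of $p_2$. Among laws with mean $\bar p_1$, the translate of $\phi_e$ has the least relative entropy from $\phi_e$.

Let $U_0=\E[M|U_0]$ nearly attain $d_e(R)$, and let $Z\sim p_2$ be independent of $(M,U_0)$. Put
\[
V=M+(\bar p_1-\mu_e)+Z,\qquad U=U_0+\bar p-\mu_e .
\]
Then $\E[V|U]=U$ and $I(V;U)\le I(M;U)\le R$. By data processing,
\[
D(p_V\|\phi_d)\le D(p_1\|\phi_e)+D(p_2\|\zeta)\le E(R).
\]
The cost is $\E|M-U_0|^2+|\bar p-\mu_e|^2$, so Theorem~\ref{thm:ach} gives \eqref{eq:exact}.

For \eqref{eq:closed}, use $d_e(R)=\sigma_e^2e^{-2R}$ and $D(p\|\phi_d)\ge(\bar p-\mu_d)^2/(2\sigma_d^2)$. The latter is an equality for translates of $\phi_d$.
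\end{IEEEproof}

\begin{rem}
On the Gaussian channel, \eqref{eq:closed} equals Shannon's limit exactly when $\Delta\le\sigma_d\sqrt{2E(C)}$. For larger $\Delta$, the minimizing rate is strictly below capacity, because \eqref{eq:EG} has slope $-\infty$ at $R=C$. The encoder then spends the power $P_e-v_R$ on a constant offset. This offset does not help to describe the source. It moves the ordinary codewords away from the alert word.
\end{rem}

If $\sigma_d<\sigma_e$, the encoder must also make the decoder respond more strongly than it is inclined to, and the second term in \eqref{eq:c2} can be active. Let $h(x)=x-1-\ln x$. For $a,s\ge0$, define
\[
\Psi_a(s)=\begin{cases}
0,& s^2\le1-e^{-2a},\\
h\big(s^2/(1-e^{-2a})\big),&1-e^{-2a}<s^2<e^{2a}-1,\\
s^2-2a,& s^2\ge e^{2a}-1 .
\end{cases}
\]

\begin{thm}\label{thm:gauss}
Assume (A1)--(A4), squared error, and nondegenerate scalar Gaussian priors. For $0\le\chi<\infty$,
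\begin{equation}\label{eq:gauss}
J^*(\chi)=\inf\Big\{\sigma_e^2e^{-2R}+(\Delta-\sigma_dt)^2+\big(\sigma_e\sqrt{1-e^{-2R}}-\sigma_ds\big)^2\Big\},
\end{equation}
where the infimum is over $R\in\mathcal{R}$, $t\in\mathbb{R}$ and $s\ge0$ with $t^2+\Psi_{R+\rho\chi}(s)\le2E(R)$.
\end{thm}
\begin{IEEEproof}
See Section~\ref{app:gauss}.
\end{IEEEproof}

\begin{cor}\label{cor:var}
Consider distinct nondegenerate scalar Gaussian priors with equal means, squared error, and the Gaussian channel with $\rho=1$ and $P_e=P_d=\gamma\sigma_W^2$. If $\sigma_e^2/\sigma_d^2\le2(1+\gamma)$, then $J_n\to\sigma_e^2/(1+\gamma)$. If $\sigma_e^2/\sigma_d^2>(2+\frac1{4\gamma})(1+\gamma)$, then $\inf_nJ_n>\sigma_e^2/(1+\gamma)$.
\end{cor}
\begin{IEEEproof}
The feasible set in \eqref{eq:gauss} is compact. The minimum therefore equals $\sigma_e^2e^{-2C}$ exactly when the point $R=C$, $t=0$, $s^2=\frac{\gamma}{1+\gamma}\sigma_e^2/\sigma_d^2$ is feasible. We have $2E(C)=2\gamma-2C=\Psi_C(\sqrt{2\gamma})$, and $\Psi_C$ is nondecreasing. So $s^2\le2\gamma$ suffices for $\chi=0$. Since $\Psi_a(s)\ge s^2-2a$, feasibility for $\chi=1/8$ requires $s^2\le2\gamma+\frac14$.
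\end{IEEEproof}

\begin{rem}
For squared error on the Gaussian channel, the gap between our bounds has a simple meaning for all priors. Raising $P_d$ by $\sigma_W^2/4$ raises \eqref{eq:EG} by at least $\rho/8$. Hence the decoy code, given this much extra power for its one alert word, is asymptotically at least as good as every code under the original constraints.
\end{rem}

\section{Numerical Examples}

Consider Gaussian priors and the Gaussian channel, with $\sigma_e=\sigma_d=\sigma_W=1$, $\rho=1$ and $P_e=3$. Then $C=\ln2$ and Shannon's limit is $1/4$. By \cite{KSGY}, the best one-shot affine policy for $P_d=\infty$ has cost $(4+\Delta^2)/16$. Its power under the decoder's prior is $3(1+\Delta^2)$. The table compares this policy with the limits from Theorem~\ref{thm:free}(i) and \eqref{eq:closed}. Entries are rounded.

\begin{center}
\begin{tabular}{c|c|c|c|c}
$\Delta$ & best affine, $P_d=\infty$ & $\lim J_n$, $P_d=\infty$ & $\lim J_n$, $P_d=3$ & optimal $R$, $P_d=3$\\\hline
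1&0.313&0.250&0.250&0.69\\
2&0.500&0.250&0.250&0.69\\
3&0.813&0.250&0.343&0.56\\
4&1.250&0.250&1.113&0.25
\end{tabular}
\end{center}

For $P_d=3$, the mismatch costs nothing up to $\Delta=\sqrt{6-\ln4}\approx2.15$. For a mismatch in variance, take $\gamma=10$ in Corollary~\ref{cor:var}. Shannon's limit is attained if $\sigma_e^2/\sigma_d^2\le22$, and it is not attained if $\sigma_e^2/\sigma_d^2>22.275$.

\section{Concluding Remarks}

When the decoder holds the wrong prior, the channel has two tasks: it carries a description of the source, and it carries evidence against the decoder's expectations. The red alert exponent gives the tradeoff between them. For squared error, it yields the exact threshold for Shannon's limit when the priors have an affine log-likelihood ratio, and the exact distortion for the Gaussian sources of Theorem~\ref{thm:exact}.

We have not determined the limit for all priors on nonsingular channels, and we do not claim that $J^*(0)$ is always the answer there. The simplest unresolved case is the Gaussian channel with finite $P_d$ and Gaussian priors with $\sigma_d<\sigma_e$, where the gap of $1/8$ nat remains. The exact value of $J_1$ also remains open.

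\section{Appendix}

We use the following notation:
\[
\Theta=D(p_{UV}\|p_U\times\phi_d)=D(p_V\|\phi_d)+I(V;U),\qquad \bar c=\E_ec(M,\mu_d).
\]
The left side of \eqref{eq:c2} equals
\[
B_\chi=\max\{D(p_V\|\phi_d),\ \Theta-R-\rho\chi\},
\]
with the second entry omitted when $\chi=\infty$.

\subsection{Making the Constraints Strict}

\begin{lem}\label{lem:slack}
There is $\eta_0>0$ such that the following holds for $0<\eta<\eta_0$ and every $\chi$. Suppose that $R\in\mathcal{R}$ and $(M,U,V)$ satisfy \eqref{eq:c1} and $B_\chi\le\min\{D_0,E(R)\}+\eta^2$. Then there are $(R',M',U',V')$ satisfying \eqref{eq:c1} and a pair $(S,X)$ such that $\E c(M',U')\le\E c(M,U)+\eta\bar c$ and
\begin{equation}\label{eq:strict}
\begin{gathered}
\E b(X)<P_e,\qquad \E b(S)<P_d,\qquad I(M';U')<R'<\rho I(X;Y|S),\\
B'_\chi<\min\{D_0,\ \rho\,\E D(K_X\|K_S)-R'\}.
\end{gathered}
\end{equation}
In particular, the new variables are feasible for $J^*(\chi)$.
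\end{lem}
\begin{IEEEproof}
Since $C>0$, some letter $a_1$ has $K_{a_1}\ne K_{a_0}$. Let $S_0=a_0$. Let $X_0$ equal $a_1$ with a small positive probability and $a_0$ otherwise, so that $\E b(X_0)<P_e$. Put $r=\rho I(X_0;Y_0)>0$. Then $\rho\,\E D(K_{X_0}\|K_{S_0})\ge r$. Set $\eta_0=\min\{1,D_0,r/4\}$.

By (A4), $B_\chi$ is finite. By \eqref{eq:E}, there is an admissible pair $(S_1,X_1)$ with
\[
\rho I(X_1;Y_1|S_1)\ge R,\qquad \rho\,\E D(K_{X_1}\|K_{S_1})\ge R+B_\chi-2\eta^2 .
\]
Let $(S,X)$ be the mixture of $(S_1,X_1)$ and $(S_0,X_0)$ with weights $1-\eta$ and $\eta$. Both input cost constraints become strict. The mixing variable $\xi$ is independent of $Y$ given $(S,X)$, so
\[
\rho I(X;Y|S)\ge\rho I(X;Y|S,\xi)\ge(1-\eta)R+\eta r .
\]

With the same weights, mix the law of $(M,U,V)$ with $\phi_e\times\delta_{\mu_d}\times\phi_d$, and put $R'=(1-\eta)R+\eta r/2$. The relation $\E[V'|U']=U'$ and the cost bound are immediate. Convexity gives $I(M';U')\le(1-\eta)R<R'$ and $B'_\chi\le(1-\eta)B_\chi$. The latter is less than $D_0$ because $\eta<D_0$. Finally,
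\[
\rho\,\E D(K_X\|K_S)-R'\ge(1-\eta)B_\chi-2\eta^2+\eta r/2>B'_\chi .
\]
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

By Lemma~\ref{lem:slack}, it suffices to prove $\limsup J_n\le\E c(M,U)$ for variables that satisfy \eqref{eq:c1} and \eqref{eq:strict} with $\chi=0$. We drop the primes.

We may assume that $U$ has finitely many values, each of positive probability. Indeed, replace $U$ by its conditional expectations along finite $\sigma$-fields that increase to $\sigma(U)$. This preserves $\E[V|U]=U$ and does not increase either mutual information. The cost converges by (A3) and convergence in $L^2$.

Choose finite constants $\theta,\delta,P',P'',L$ such that
\begin{gather}
\max\{R+D(p_V\|\phi_d),\ \Theta\}<\theta<\min\{R+\delta,\ \rho\,\E D(K_X\|K_S)\},\qquad\delta<D_0,\label{eq:theta}\\
\E b(X)<P'<P_e,\qquad\E b(S)<P''<P_d,\nonumber\\
L>\max\big\{\E_e|M|^2,\ \E_d|M|^2,\ \max_u\E[|V|^2\,|\,U=u]\big\}.\nonumber
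\end{gather}
Fix $\varepsilon\in(0,1/3)$ with $P'+2\varepsilon P_d\le P_e$. We will apply the law of large numbers to log-likelihood ratios. Their negative parts are integrable, so it applies even when their mean is $+\infty$.

\emph{Step 1: The blocks that the encoder expects.}
Let $r_e,r_d$ be the densities of the priors with respect to $\phi_e+\phi_d$, and define
\[
T=\Big\{\vm:\ \prod_ir_d(m_i)\le e^{-n\delta}\prod_ir_e(m_i),\quad\|\vm\|^2\le nL\Big\}.
\]
Then $\phi_e^n(T)\to1$, and $\phi_d^n\le e^{-n\delta}\phi_e^n$ on $T$. Let $g=dp_V^n/d\phi_d^n$. By \eqref{eq:theta}, we can choose $\delta'$ with $D(p_V\|\phi_d)<\delta'<\delta$. Then
\begin{equation}\label{eq:VT}
p_V^n(T)\le p_V^n(g>e^{n\delta'})+e^{n\delta'}\phi_d^n(T)\to0 .
\end{equation}

\emph{Step 2: A random codebook.}
Let $N=\lceil e^{nR}\rceil$. Draw $\vu_1,\dots,\vu_N$ independently from $p_U^n$. Independently of these, draw the alert word $\vx_0$ from $p_S^k$. Given $\vx_0$, draw $\vx_1,\dots,\vx_N$ independently from $\prod_tp_{X|S=x_{0,t}}$. For $1\le j\le N$, put
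\[
\pi_j=\prod_ip_{M|U=u_{j,i}},\qquad\nu_j=\prod_ip_{V|U=u_{j,i}},\qquad f_j=\frac{d\pi_j}{d\phi_e^n},\qquad g_j=\frac{d\nu_j}{d\phi_d^n}.
\]
The law $\nu_j$ has mean $\vu_j$. Moreover, $\|\vu_j\|^2\le nL$ and $\int\|\vm-\vu_j\|^2d\nu_j\le nL$. Averaged over the codebook, $f_j$ equals $1$ and $g_j$ equals $g$, almost everywhere. Define
\begin{gather*}
F=\Big\{\vm\notin T:\ \|\vm\|^2\le nL,\quad\sum_{i=1}^Ng_i(\vm)\le e^{n\theta}\Big\},\\
\alpha_j=\frac{\mathbf{1}_T\,f_j}{\max\{N,\sum_{i=1}^Nf_i\}},\qquad\beta_j=\mathbf{1}_F\,e^{-n\theta}g_j .
\end{gather*}
The functions $\alpha_j$ form the quantizer, and the functions $\beta_j$ select the decoys. By construction,
\begin{equation}\label{eq:dom}
\sum_j(\alpha_j+\beta_j)\le1,\qquad\alpha_j\,d\phi_e^n\le\frac1N\,d\pi_j .
\end{equation}

We recall the soft covering estimate \cite{Wyner,HV}. Choose $R_1$ with $I(M;U)<R_1<R$. Write $f_j=f_j'+f_j''$, where $f_j'=f_j\mathbf{1}\{f_j\le e^{nR_1}\}$. The variance of $f_j'(\vm)$ over the codebook is at most $e^{nR_1}$. The law of large numbers gives $\E\int f_j''d\phi_e^n\to0$. Hence
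\[
\E\int\Big|\frac1N\sum_jf_j-1\Big|\,d\phi_e^n\le\sqrt{e^{nR_1}/N}+2\,\E\int f_1''\,d\phi_e^n\to0 .
\]
Since $\sum_j\alpha_j=\mathbf{1}_T\min\{1,\frac1N\sum_jf_j\}$, it follows that $\int\sum_j\alpha_j\,d\phi_e^n\to1$ in probability.

\emph{Step 3: Most indices are good.}
Let
\[
A_j=\Big\{\vy:\ e^{n\theta}K^k(\vy|\vx_0)+\sum_{i\ge1,\,i\ne j}K^k(\vy|\vx_i)<\varepsilon K^k(\vy|\vx_j)\Big\}.
\]
Call an index $j\ge1$ \emph{good} if
\[
\nu_j(F)\ge1-\varepsilon,\quad K^k_{\vx_j}(A_j)\ge1-\varepsilon,\quad b(\vx_j)\le kP',\quad\int c_n(\vm,\vu_j)\,d\pi_j\le\E c(M,U)+\varepsilon .
\]
Each condition holds with probability tending to one. For the last two, this is the law of large numbers.

For the first, draw $\bV$ from $\nu_j$. The pairs $(u_{j,i},V_i)$ are i.i.d.\ with law $p_{UV}$, and they are independent of the other reproduction words. Thus
\[
\tfrac1n\ln g_j(\bV)\to\Theta,\qquad\tfrac1n\ln g(\bV)\to D(p_V\|\phi_d),\qquad\tfrac1n\|\bV\|^2\to\E|V|^2<L
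\]
in probability. By Markov's inequality, $\sum_{i\ne j}g_i(\bV)\le nNg(\bV)$ with probability at least $1-1/n$. Together with \eqref{eq:theta} and \eqref{eq:VT}, this gives $\E\nu_j(F)\to1$.

For the second, draw $\bY$ from $K^k_{\vx_j}$, and let $p(y|s)$ be the density of $Y$ given $S=s$. Markov's inequality, applied conditionally on $(\vx_0,\vx_j,\bY)$, gives
\[
\sum_{i\ge1,\,i\ne j}K^k(\bY|\vx_i)\le nN\prod_tp(Y_t|x_{0,t})
\]
with probability at least $1-1/n$. Also, in probability,
\[
\frac1n\ln\frac{K^k(\bY|\vx_j)}{\prod_tp(Y_t|x_{0,t})}\to\rho I(X;Y|S)>R,\qquad
\frac1n\ln\frac{K^k(\bY|\vx_j)}{K^k(\bY|\vx_0)}\to\rho\,\E D(K_X\|K_S)>\theta .
\]
Hence $\E K^k_{\vx_j}(A_j)\to1$.

For all large $n$, we can therefore fix a codebook with at least $(1-\varepsilon)N$ good indices, with $b(\vx_0)\le kP''$, and with $\int\sum_j\alpha_j\,d\phi_e^n\ge1-\varepsilon$.

\emph{Step 4: The policy and its power.}
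Given $\vm$, the encoder chooses $Z=j$ with probability $\alpha_j(\vm)+\beta_j(\vm)$ for each good $j$, and $Z=0$ otherwise. It sends $\vx_Z$. By \eqref{eq:dom}, each discarded index accounts for at most $1/N$ of $\int\sum_j\alpha_j\,d\phi_e^n$. Thus
\begin{equation}\label{eq:real}
\Pb_e(\bM\in T,\ Z\ne0)\ge1-2\varepsilon .
\end{equation}
For large $n$, since $\theta<R+\delta$,
\begin{equation}\label{eq:small}
\int\alpha_j\,d\phi_d^n\le e^{-n\delta}/N\le\varepsilon e^{-n\theta}.
\end{equation}
We also have $\int\beta_j\,d\phi_d^n=e^{-n\theta}\nu_j(F)$. Writing $w_j=\Pb_d(Z=j)$, we obtain
\begin{equation}\label{eq:w}
(1-\varepsilon)e^{-n\theta}\le w_j\le(1+\varepsilon)e^{-n\theta}\qquad\text{for good }j .
\end{equation}
Since $\theta>R$, this gives $w_0\to1$. Therefore
\[
\E_eb(\bX)\le k(P'+2\varepsilon P_d),\qquad \E_db(\bX)\le k\big(P''+(1-w_0)P'\big),
\]
and \eqref{eq:power} holds for large $n$.

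\emph{Step 5: The decoder's reply.}
For $j=0$ and for good $j$, let $\hat\vu_j=\E_d[\bM|Z=j]$. For good $j$ we have $\|\hat\vu_j\|^2\le nL$, by the definitions of $T$ and $F$. For large $n$ we also have $\|\hat\vu_0\|^2\le\E_d\|\bM\|^2/w_0\le nL$. The reply is
\[
\gamma^d(\vy)=\sum_j\Pb_d(Z=j|\vy)\,\hat\vu_j,
\]
so $\|\gamma^d(\vy)\|^2\le nL$. Since $\nu_j$ has mean $\vu_j$, every good $j$ satisfies
\[
w_j(\hat\vu_j-\vu_j)=\int(\vm-\vu_j)\,\alpha_j\,d\phi_d^n-e^{-n\theta}\int_{F^c}(\vm-\vu_j)\,d\nu_j .
\]
By \eqref{eq:small} and the Cauchy--Schwarz inequality, the right side has norm at most $e^{-n\theta}(2\varepsilon+\sqrt\varepsilon)\sqrt{nL}$. Hence $\|\hat\vu_j-\vu_j\|\le6\sqrt{\varepsilon nL}$.

If $\vy\in A_j$, then \eqref{eq:w} and $w_0\le1$ give $\Pb_d(Z\ne j|\vy)\le\varepsilon(1+\varepsilon)/(1-\varepsilon)\le3\varepsilon$. Consequently,
\begin{equation}\label{eq:obey}
\|\gamma^d(\vy)-\vu_j\|\le12\sqrt{\varepsilon nL}\qquad\text{for good }j\text{ and }\vy\in A_j .
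\end{equation}

\emph{Step 6: The cost.}
Let $\mathcal{G}=\{\bM\in T,\ Z\ne0,\ \bY\in A_Z\}$. By \eqref{eq:real}, $\Pb_e(\mathcal{G})\ge1-3\varepsilon$. On $\mathcal{G}$, (A3) and \eqref{eq:obey} give
\[
c_n(\bM,\bU)\le c_n(\bM,\vu_Z)+12\kappa(1+3\sqrt L)\sqrt{\varepsilon L}.
\]
Since $c\ge0$, \eqref{eq:dom} gives
\[
\E_e[c_n(\bM,\vu_Z);\mathcal{G}]\le\frac1N\sum_{j\text{ good}}\int c_n(\vm,\vu_j)\,d\pi_j\le\E c(M,U)+\varepsilon .
\]
For every $a>0$, the complement of $\mathcal{G}$ contributes at most
\[
\kappa\big(3\varepsilon(1+L+a)+\E_e[|M|^2;|M|^2>a]\big).
\]
Let $n\to\infty$, then $\varepsilon\to0$, and then $a\to\infty$. This proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Let $\chi$ be $\infty$, $1/8$ or $0$ in cases (i), (ii) and (iii), respectively. Fix a policy that satisfies \eqref{eq:power}, and let $J$ be its cost. Write $p$ for laws under $\Pb_e$ and $q$ for laws under $\Pb_d$. Put
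\[
R=\tfrac1nI(\bX;\bY),\qquad B=\tfrac1nD(p_{\bY}\|q_{\bY}),
\]
where the mutual information is computed under $\Pb_e$. Then
\begin{equation}\label{eq:golden}
n(R+B)=\E_eD(K^k_{\bX}\|q_{\bY})=\E_e\ln\frac{K^k(\bY|\bX)}{q_{\bY}(\bY)} .
\end{equation}

\emph{Step 1: How unexpected the output can be.}
Data processing gives $B\le D_0$. Next, let $\mathbf{S}\sim q_{\bX}$ be independent of $(\bX,\bY)\sim p_{\bX\bY}$. Since $q_{\bY}$ is the average of $K^k_{\mathbf{S}}$, convexity and \eqref{eq:golden} give
\[
n(R+B)\le\sum_{t=1}^k\E D(K_{X_t}\|K_{S_t}).
\]
Let $\tau$ be an independent uniform index in $\{1,\dots,k\}$. The pair $(S_\tau,X_\tau)$ is admissible by \eqref{eq:power}, and
\[
I(X_\tau;Y_\tau|S_\tau)\ge I(X_\tau;Y_\tau|S_\tau,\tau)=\frac1k\sum_tI(X_t;Y_t)\ge\frac{nR}k\ge\frac R\rho .
\]
Thus $R\in\mathcal{R}$ and, by \eqref{eq:E} and (A4),
\begin{equation}\label{eq:budget}
B\le\min\{D_0,E(R)\}<\infty .
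\end{equation}
In particular $p_{\bY}\ll q_{\bY}$, so the decoder's posterior is defined $\Pb_e$-almost surely.

\emph{Step 2: How far the posterior can move.}
In cases (ii) and (iii), we claim that
\begin{equation}\label{eq:move}
\E_eD(q_{\bM|\bY}\|\phi_d^n)\le n(R+B)+k\chi .
\end{equation}
In the encoder's model, draw $\tilde\bX$ from $q_{\bX|\bY}$, conditionally independently of $(\bM,\bX)$ given $\bY$. The kernel $q_{\bM|\bX}$ maps $q_{\bX|\bY=\vy}$ to $q_{\bM|\bY=\vy}$, and it maps $q_{\bX}$ to $\phi_d^n$. By data processing, Bayes' rule and \eqref{eq:golden},
\[
\E_eD(q_{\bM|\bY}\|\phi_d^n)\le\E_eD(q_{\bX|\bY}\|q_{\bX})=n(R+B)+\E\ln\frac{K^k(\bY|\tilde\bX)}{K^k(\bY|\bX)} .
\]
For a singular channel, the two likelihoods are almost surely positive and hence equal. This proves \eqref{eq:move} in case (iii).

For the Gaussian channel, scale so that $\sigma_W=1$. The last term is $\frac12(k-\E\|\bY-\tilde\bX\|^2)$, so it suffices to prove
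\begin{equation}\label{eq:34}
\E\|\bY-\tilde\bX\|^2\ge3k/4 .
\end{equation}
Let $\psi(\vy)=\vy-\E_d[\bX|\bY=\vy]$ and $Q(\vy)=\E_d[\|\vy-\bX\|^2\,|\,\bY=\vy]$. Differentiating Bayes' formula shows that the Jacobian of the posterior mean is the posterior covariance. Hence
\[
Q=\|\psi\|^2+k-\operatorname{div}\psi .
\]
Two applications of Jensen's inequality give
\[
e^{Q(\vy)/2}\le\Big(\int e^{-\|\vy-\vx\|^2/2}\,q_{\bX}(d\vx)\Big)^{-1}\le\exp\Big(\frac12\int\|\vy-\vx\|^2\,q_{\bX}(d\vx)\Big).
\]
So $Q(\vy)\le2\|\vy\|^2+2kP_d$, and both $\|\psi\|^2$ and the Jacobian of $\psi$ grow at most quadratically. We may therefore apply Gaussian integration by parts (Stein's identity) to $\bY=\bX+\bW$ under $\Pb_e$. It gives $\E_e\operatorname{div}\psi(\bY)=\E_e[\bW\cdot\psi(\bY)]$. Thus
\[
\E_eQ(\bY)=k+\E_e\|\psi(\bY)-\bW/2\|^2-k/4\ge3k/4,
\]
which is \eqref{eq:34}.

\emph{Step 3: Reduction to one letter.}
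For $L>0$, let $A=\{\vy:\E_d[\|\bM\|^2|\bY=\vy]\le L\}$ and $\varepsilon_L=q_{\bY}(A^c)$. As $L\to\infty$, both $\varepsilon_L$ and $p_{\bY}(A^c)$ tend to zero. Let the kernel $\Pi(\cdot|\vy)$ equal $q_{\bM|\bY=\vy}$ on $A$ and $\phi_d^n$ off $A$.

In the encoder's model, draw $\bV$ from $\Pi(\cdot|\bY)$ and put $\bU'=\E[\bV|\bY]$. Then $\bV$ is square integrable. The block $\bU'$ equals $\bU$ on $A$ and $(\mu_d,\dots,\mu_d)$ off $A$. Therefore $\E c_n(\bM,\bU')\le J+o(1)$ as $L\to\infty$.

The kernel $\Pi$ maps $q_{\bY}$ to a law bounded above by $(1+\varepsilon_L)\phi_d^n$. By data processing,
\begin{equation}\label{eq:marg}
D(p_{\bV}\|\phi_d^n)\le nB+\ln(1+\varepsilon_L).
\end{equation}
Let $\iota$ be an independent uniform index in $\{1,\dots,n\}$, and set $(M,U,V)=(M_\iota,U'_\iota,V_\iota)$. Since $U=\E[V|\bY,\iota]$, we have $\E[V|U]=U$. Since the source is i.i.d.,
\[
I(M;U)\le\frac1n\sum_iI(M_i;\bY)\le R .
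\]
Relative entropy from a product law is at least the sum of the relative entropies of the marginals. This fact, convexity and \eqref{eq:marg} give $D(p_V\|\phi_d)\le B+\varepsilon_L$. In cases (ii) and (iii), the same argument applied conditionally on $\bY$ gives
\[
\Theta\le\frac1n\E_eD\big(\Pi(\cdot|\bY)\,\|\,\phi_d^n\big)\le R+B+\rho\chi,
\]
where we used \eqref{eq:move}.

In every case, then, $B_\chi\le\min\{D_0,E(R)\}+\varepsilon_L$ by \eqref{eq:budget}. Fix $\eta<\eta_0$ and take $L$ so large that $\varepsilon_L\le\eta^2$. Lemma~\ref{lem:slack} gives $J^*(\chi)\le J+o(1)+\eta\bar c$. Let $L\to\infty$ and then $\eta\to0$. The limit in (iii) follows from Theorem~\ref{thm:ach}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

By symmetry, assume $\mu_e\ge\mu_d$. Given feasible variables, write
\[
\E U=\mu_d+\sigma_dt,\qquad\mathrm{Var}(U)=\sigma_d^2s^2,\qquad\E(V-U)^2=\sigma_d^2r .
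\]
Since $M$ is Gaussian, $I(M;U)\le R$ implies $\mathrm{Cov}(M,U)\le\sigma_e\sigma_ds\sqrt{1-e^{-2R}}$. Hence $\E(M-U)^2$ is at least the objective in \eqref{eq:gauss}.

A Gaussian law maximizes entropy for a given variance. Applying this to $V$, and to $V$ given $U$, we get
\[
2D(p_V\|\phi_d)\ge t^2+h(s^2+r),\qquad2\Theta\ge t^2+s^2+h(r).
\]
For any $R$, $t$, $s\ge0$ and $r>0$, jointly Gaussian variables attain all three bounds. With $a=R+\rho\chi$, the constraint $B_\chi\le E(R)$ therefore reduces to
\[
t^2+\min_{r>0}\max\{h(s^2+r),\ s^2+h(r)-2a\}\le2E(R).
\]
If $s=0$ or $a=0$, the inner minimum is $s^2$. Otherwise the two functions of $r$ are convex and cross at $r_0=s^2/(e^{2a}-1)$. The second is larger for $r<r_0$, and the first is larger for $r>r_0$. Their stationary points are $1-s^2$ and $1$, respectively. The maximum is thus minimized at the median of $1-s^2$, $r_0$ and $1$. These three possibilities give the three branches of $\Psi_a(s)$. \hfill$\blacksquare$

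\end{document}
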